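\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{On the optimal decay rate in the robust stabilization problem for nonholonomic control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast a nonholonomic system can be stabilized when the controller must tolerate sampling together with small time-varying sensor and actuator errors, bounded relative to the norms of the state and the input. The system is smooth, driftless and underactuated, and its vector fields are linearly independent and bracket generating at the equilibrium. Let $q\ge2$ be the number of distinct entries of its growth vector there; at a regular point, $q$ is the degree of nonholonomy. We construct a memoryless Lipschitz feedback, almost periodic in time, under which classical, sampled and delayed solutions starting near the equilibrium are all $O(\exp(-ct^{1/q}))$. This estimate withstands the above errors, as well as small model errors that preserve the growth vector. Conversely, no deterministic sampled controller, even a discontinuous one with unlimited memory, can guarantee decay faster than $\exp(-Ct^{1/q})$. Exponential stabilization with this robustness is therefore impossible for every such system. We also show that time-periodic Lipschitz feedback cannot guarantee decay faster than $1/t$ under the same sensor errors.
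\end{abstract}

\section{INTRODUCTION}
This paper concerns local stabilization of the origin for the driftless system
\begin{equation}\label{sys}
\dot x=\sum_{k=1}^m u_kf_k(x)=F(x)u,\qquad x\in D\subset\R^n,\quad u\in\R^m,\quad m<n.
\end{equation}
Let $\Delta^s$ be the span of the values at $0$ of the Lie brackets of $f_1,\dots,f_m$ of length at most $s$. The following hypothesis is in force throughout.
\begin{itemize}
\item[(A)] The $f_k$ are of class $C^\infty$ in a domain $D\ni0$, $\dim\Delta^1=m$, and $\Delta^r=\R^n$ for some $r$.
\end{itemize}
The least such $r$ is the degree of nonholonomy, and $(\dim\Delta^1,\dots,\dim\Delta^r)$ is the growth vector. We denote by $q$ the number of its distinct entries. Thus $2\le q\le r$, and $q=r$ if the origin is a regular point, i.e., if the growth vector is the same at all nearby points.

Continuous time-invariant feedback cannot stabilize~\eqref{sys}~\cite{Bro}, whereas smooth time-periodic feedback can~\cite{Cor}. Smooth periodic laws converge slowly, and exponential rates were obtained with non-Lipschitz homogeneous feedback~\cite{MM,MPS}. The stability provided by such homogeneous laws can be destroyed by arbitrarily small model errors~\cite{LMS}. Periodically updated open-loop controls combine exponential convergence with robustness to model errors~\cite{BR,MS99}, but rely on accurate execution of the planned inputs. Hybrid feedback tolerates noise below a state-dependent margin~\cite{PT}, which need not be proportional to $|x|$. The smooth aperiodic laws of~\cite{TL} converge exponentially, but are tied to a decaying time signal, and thereby to the initial time.

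Oscillating controls that exponentially stabilize the sampled ($\pi_\varepsilon$-) solutions of~\eqref{sys} are constructed in~\cite{Zu,GZ}, and practical hyperexponential convergence of such solutions is proved in~\cite{GHZ}. Zuyev and Grushkovskaya~\cite{ZG} point out that convergence of sampled solutions does not imply convergence of classical ones, and give sufficient conditions for the latter when $r=2$. In their simulations, the decay is exponential for a non-Lipschitz law and polynomial for a more regular one. The effect of delays on a discontinuous stabilizer is studied in~\cite{CB}.

For a linear system, one exponentially stabilizing feedback serves for all these notions of solution. It tolerates fast sampling, small delays, and small relative errors of sensors and actuators. Morin and Samson~\cite{MS08} raised the question whether nonholonomic systems have exponential stabilizers with comparable robustness, and considered this unlikely. We give the question a precise form by implementing a feedback $h$ as
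\begin{equation}\label{loop}
\dot x(t)=\tilde F(x(t))\big(u(t)+d(t)\big),\qquad
u(t)=h\big(t-\tau_1(t),\,x(t-\tau_2(t))+e(t)\big),\qquad t\ge t_0,
\end{equation}
where $\tilde F$ is close to $F$, and $\tau_1,\tau_2,e,d$ are unknown measurable functions with
\begin{equation}\label{errors}
\begin{gathered}
0\le\tau_1(t)\le\varepsilon,\qquad 0\le\tau_2(t)\le\min\{\varepsilon,t-t_0\},\\
|e(t)|\le\eta|x(t-\tau_2(t))|,\qquad |d(t)|\le\eta|u(t)|.
\end{gathered}
\end{equation}
Here $|\cdot|$ is the Euclidean norm. This model includes classical solutions, $\pi_\varepsilon$-solutions, and zero-order hold on any partition with steps at most $\varepsilon$.

We show that, for small $\eta>0$ and small initial states, the best decay rate that can be guaranteed is $\exp(-c\,t^{1/q})$, up to the value of $c$. Theorem~\ref{thm1} attains it with a memoryless Lipschitz feedback, provided that $\tilde F$ has the same growth vector as $F$. To our knowledge, even without errors, no uniformly Lipschitz feedback was known to give faster than polynomial decay uniformly in the initial time. Theorem~\ref{thm2} shows that no deterministic controller with sampled measurements does better, even when $\tilde F=F$. This confirms the expectation of~\cite{MS08} for the error model~\eqref{errors}.

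The exponent has a simple origin. Correcting a coordinate that requires long brackets takes a motion much larger than that coordinate. The actuator errors made during this motion leave large residues in the coordinates that require shorter brackets. These residues hide the original coordinate from the sensor until they have been removed. As a result, each of the $q$ levels of the growth vector costs one logarithmic factor in time.

The design uses the classical steering of one level of brackets at a time~\cite{LS,Jean}, its iteration as in~\cite{BR,MS99}, and a schedule of decreasing scales reminiscent of zooming~\cite{BL}. The lower bound uses trajectories that the controller cannot distinguish, as in data-rate theory~\cite{Nair}. The new ingredients are a realization of the steering maneuvers by memoryless Lipschitz feedback, and a nested construction of indistinguishable trajectories.

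Section~\ref{design} contains the feedback construction and Theorem~\ref{thm1}. Section~\ref{lower} gives the lower bounds for arbitrary controllers (Theorem~\ref{thm2}) and for periodic Lipschitz feedback (Theorem~\ref{thm3}). Examples follow in Section~\ref{case}, and open questions in Section~\ref{concl}.

\section{CONTROL DESIGN}\label{design}
Choose brackets $Y_1,\dots,Y_n$ of lengths $w_1\le\dots\le w_n$ such that $Y_k=f_k$ for $k\le m$ and, for each $s$, the vectors $Y_i(0)$ with $w_i\le s$ form a basis of $\Delta^s$. The distinct values of $w_i$ are $1=\nu_1<\dots<\nu_q=r$. An index $i$ has \emph{level} $j$ if $w_i=\nu_j$.

The coordinates defined by the chart $\xi\mapsto\exp(\sum_i\xi_iY_i)(0)$ are privileged; see~\cite[Sect.~2.1 and App.~B]{Jean} and~\cite{Bel}. Writing $x$ for these coordinates, we have the following property.
\begin{itemize}
\item[(N)] $Y_i(0)=e_i$ for all $i$, and the Taylor series at $0$ of the $l$-th component of each $f_k$ contains only monomials $x^\alpha$ with $\sum_i\alpha_iw_i\ge w_l-1$.
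\end{itemize}
Here $e_i$ are the standard basis vectors. Until the statement of Theorem~\ref{thm1}, we assume that the system is given on a ball around $0$ and satisfies~(N). The positive constants $C,c$ may change from line to line. They depend on the system only through the formal brackets $Y_i$, the radius of the ball, and a bound for $\|F\|_{C^{r+2}}$.

For an integrable input $v$ on a compact interval, let $\Phi_v(x)$ be the endpoint of the trajectory starting at $x$. We call $\|v\|_1=\int|v|\,dt$ the \emph{length} of $v$. Put
$$
S_bx=(b^{w_1}x_1,\dots,b^{w_n}x_n),\qquad F^b(x)=bS_b^{-1}F(S_bx),\qquad 0<b\le1.
$$
By~(N) and Taylor's formula, the $F^b$ and their derivatives are bounded uniformly in $b$. Moreover, $F^b=\hat F+O(b)$, where the nilpotent approximation $\hat F$ also satisfies~(N). The endpoint maps $\Phi^b$ of $F^b$ obey $\Phi_v(S_bx)=S_b\Phi^b_{v/b}(x)$. We shall use the boxes
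$$
X(a,\sigma)=\{x:\ |x_l|\le\max\{a^{w_l},\sigma\}\ \text{for all } l\}.
$$
Since~(A) implies $m\ge2$, we can also define the unit vector $p=(e_1+e_2)/\sqrt2\in\R^m$.

\begin{lemma}\label{lem1}
There is an $a_0>0$ such that the following holds for $0<a\le a_0$, $\|v\|_1,\|v'\|_1\le a$ and $|x|,|x'|\le a_0$.
\begin{itemize}
\item[a)] $|\Phi_v(x)-\Phi_v(x')-(x-x')|\le Ca|x-x'|$.
\item[b)] If $x\in X(a,0)$, then $|\Phi_v(x)_l-\Phi_{v'}(x)_l|\le Ca^{w_l-1}\|v-v'\|_1$ for all $l$.
\item[c)] For $i>m$ and $s=\pm1$, there are an integer $P$ and a path $\gamma:[0,P]\to\R^m$, independent of $a$ and affine between consecutive integers, with $\gamma(0)=\gamma(P)=p$ and $|\gamma|\ge1/4$, such that
$$
\Phi_{av_{i,s}}(0)=-sa^{w_i}e_i+O(a^{w_i+1}).
$$
Here $v_{i,s}$ is the velocity of the loop formed by the segment $[0,p]$, the path $\gamma$, and the segment $[p,0]$.
\end{itemize}
\end{lemma}
\begin{proof}
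Assertion a) follows from Gr\"onwall's inequality. For b), apply the same inequality to $F^b$, where $b$ is a large constant multiple of $a$, and scale back.

For c), recall that the iterated commutator of the time-$a$ flows that corresponds to $Y_i$ maps $x$ to $x+a^{w_i}Y_i(x)+O(a^{w_i+1})$, uniformly near $0$ (see~\cite{Jean}). This commutator equals $\Phi_{a\dot\Gamma}$ for a closed path $\Gamma$ that starts at $0$ and follows edges of the lattice $\mathbb Z^m$ with unit speed. Reversing $\Gamma$ changes the sign of the leading term. Choose the orientation that gives the sign $-s$, and put $\gamma=p+\Gamma$. At each time, one of the first two coordinates of $\Gamma$ is an integer, so $|\gamma|\ge1-1/\sqrt2>1/4$. Finally, $\Phi_{av_{i,s}}$ is the conjugate of $\Phi_{a\dot\Gamma}$ by the time-$a$ flow of $F(x)p$, and the formula follows from~a).
\end{proof}

Any $x\in X(a,\sigma)$ lies within distance $n\sigma$ of $X(a,0)$. Hence a) and b), with $v'=0$, give
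\begin{equation}\label{drift}
|\Phi_v(x)_l-x_l|\le C\big((\Lambda a)^{w_l}+\Lambda a\sigma\big)\quad\text{if}\quad x\in X(a,\sigma),\ \ \|v\|_1\le\Lambda a,
\end{equation}
provided that $\Lambda\ge1$ and that $\Lambda a$ and $\sigma$ are small.

Write $x=(y,z)$ with $y\in\R^m$. The feedback will have the form $-y+g(t,x)$. A \emph{program} of duration $T\in\{0,1,2,\dots\}$ with constant $L$ is a map $g:[0,T)\times\R^n\to\R^m$ whose restriction to each strip $[l,l+1)\times\R^n$, $l\in\mathbb Z$, extends smoothly to the closed strip, and which satisfies
\begin{equation}\label{reg}
g(t,0)=0,\qquad |\partial_xg|\le L,\qquad |\partial_tg|\le L|x|.
\end{equation}
Concatenating programs in time preserves~\eqref{reg}. An \emph{$\eta$-solution} for $g$, where $\eta\le1$, is a solution of
$$
\dot x=F(x)v,\qquad v=-y+g(t,x)+d(t),\qquad |d(t)|\le\omega(t)|x(t)|,
$$
for some $\omega\ge0$ with $\int_l^{l+1}\omega\,dt\le\eta$ for all integers $l$. Since $f_k(0)=e_k$, it satisfies
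\begin{equation}\label{yz}
\dot y=v+O(|x||v|),\qquad \dot z=O(|x||v|),\qquad |v|\le(1+L+\omega)|x|.
\end{equation}

The basic program corrects one coordinate $x_i$, $i>m$, at one scale $\sigma$. It records in $y$ whether a correction is needed, amplifies $y$ exponentially, moves $y$ around a loop, and lets $y$ return. In this way, the directly actuated coordinates serve as the memory that a sampled controller would have.

Fix a smooth $\chi:\R\to[0,1]$ with $\chi=0$ on $(-\infty,1/8]$ and $\chi=1$ on $[1/4,\infty)$. Given $H\ge1$, $i>m$, $s=\pm1$ and a small $\sigma>0$, take $\gamma$ and $P$ from Lemma~\ref{lem1}. Put $a=(\sigma/2)^{1/w_i}$, and let $J$ be the integer with $16H\sigma\le ae^{1-J}<16eH\sigma$. Set
$$
T=J+P+\lceil\ln(1/a)\rceil,\qquad
b(t)=\begin{cases}ae^{t-J},&t\le J,\\ ae^{(J-t)/2},&t\ge J.\end{cases}
$$
The \emph{maneuver} $\mathcal M(i,s,\sigma)$ is
\begin{equation}\label{man}
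g(t,x)=\begin{cases}
b(1)e^{1-t}\,\chi(sx_i/\sigma)\,p,&0\le t<1,\\[2pt]
2b(t)\,\chi\big(\langle y,p\rangle/b(t)\big)\,p,&1\le t<J,\\[2pt]
\chi(|y|/\sigma)\,|\gamma|^{-2}\langle\gamma,y\rangle\,(\gamma+\dot\gamma),&J\le t<J+P,\\[2pt]
0,&J+P\le t<T,
\end{cases}
\end{equation}
where $\gamma$ and $\dot\gamma$ are evaluated at $t-J$. Differentiation shows that this is a program whose constant depends on $H$ but not on $\sigma$. It vanishes for $|x|\le\sigma/8$, and $T\le C\ln(1/\sigma)$.

\begin{lemma}\label{lem2}
For each $H\ge1$, there are $C,c>0$ with the following property. Let $\sigma,\eta\le c$ and $\mu=\eta+\sqrt a$. Every $\eta$-solution for $\mathcal M(i,s,\sigma)$ with $|x(0)|\le H\sigma$ satisfies $\|v\|_1\le Ca$ and, for some $\beta\in[0,a]$,
\begin{align}
|x_l(T)|&\le C\mu a^{w_l}&&\text{if } w_l<w_i,\label{low}\\
\big|\big(x(T)-x(0)+s\beta^{w_i}e_i\big)_l\big|&\le C\mu\sigma&&\text{if } w_l=w_i.\label{same}
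\end{align}
Moreover, $\beta=0$ if $sx_i(0)\le0$, and $\beta=a$ if $sx_i(0)\ge\sigma/2$.
\end{lemma}
\begin{proof}
On $[0,J)$ we have $g(t,x(t))=\psi(t)p$ with a scalar $\psi\ge0$. Let $\dot\lambda=-\lambda+\psi$, $\lambda(0)=0$. Then
$$
\lambda(1)=b(1)\int_0^1\chi(sx_i(t)/\sigma)\,dt.
$$
On $[1,J]$ we have $\psi\le2b$ and $\dot b=-b+2b$, so $0\le\lambda\le b$ there. Put $\beta=\lambda(J)$ and define a continuous reference path by
$$
y^\circ(t)=\begin{cases}\lambda(t)p,&0\le t\le J,\\ \beta\gamma(t-J),&J\le t\le J+P,\\ \beta e^{J+P-t}p,&J+P\le t\le T.\end{cases}
$$
Then $|y^\circ|+|\dot y^\circ|\le C_0b$ with a constant $C_0$. Also $\int_0^Tb\,dt\le3a$, $\sigma\le2a^2$, and $b\ge ca^{3/2}$ on $[J,T]$. In particular, $H\sigma\le b$ on $[0,T]$ for small $\sigma$.

We first show that $y$ follows $y^\circ$. Suppose that $|x|\le(C_0+3)b$ on $[0,t]$. By~\eqref{yz}, $z(t)-z(0)$ is $O(b(t)^2)$ if $t\le J$, and $O(a^2)$ if $t\ge J$. In both cases it is $O(\mu b(t))$. The difference $\zeta=y-y^\circ$ satisfies $\dot\zeta=-\zeta+R$ outside $[J,J+P]$, where $R=d+O(|x||v|)$. The integral of $|R|$ over $[l,l+1]\cap[0,t]$ is $O(\mu b(l))$. On $[J,J+P]$, the function $y^\circ$ solves the linear equation
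$$
\dot y=-y+|\gamma|^{-2}\langle\gamma,y\rangle(\gamma+\dot\gamma),
$$
and the cutoff in~\eqref{man} changes the right-hand side by $O(\sigma)$. So $\dot\zeta=O(|\zeta|+\sigma)+R$ on this interval of bounded length. Variation of constants and Gr\"onwall's inequality now give
\begin{equation}\label{zeta}
|\zeta(t)|\le H\sigma e^{-t}+C\mu b(t).
\end{equation}
It follows that $|x(t)|\le(C_0+2+C\mu)b(t)$. For small $\mu$ this improves the assumed bound, so all these estimates hold on $[0,T]$ by continuity.

Next, $x_i$ changes by $O(\sigma^2)$ on $[0,1]$. Hence $\lambda(1)=0$ if $sx_i(0)\le0$, and $\lambda(1)=b(1)$ if $sx_i(0)\ge\sigma/2$. On $[1,J]$, estimate~\eqref{zeta} gives $|\langle y,p\rangle-\lambda|\le b/10$. Thus $\psi=0$ whenever $\lambda\le b/40$, and $\psi=2b$ whenever $\lambda\ge b/2$. Therefore $\lambda\equiv0$ on $[1,J]$ in the first case, and $\lambda\equiv b$ in the second. This proves the assertions about~$\beta$.

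Finally, $v-\dot y^\circ$ equals $-\zeta+d$ outside $[J,J+P]$, and $O(|\zeta|+\sigma)+d$ on that interval. Hence $\|v-\dot y^\circ\|_1\le C\mu a$ and $\|v\|_1\le Ca$. Close the path $y^\circ$ by the segment from $y^\circ(T)$ to $0$, whose length is at most $a^2$. Before and after the loop $\beta\gamma$, the closed path moves along the fixed direction $p$. Its velocity therefore has the same endpoint map as $\beta v_{i,s}$. Lemma~\ref{lem1} yields
$$
x_l(T)=x_l(0)+\Phi_v(0)_l+O(a\sigma)=x_l(0)-s\beta^{w_i}(e_i)_l+O(\mu a^{w_l})+O(a^{w_i+1}).
$$
Since $\sigma=2a^{w_i}$, this implies~\eqref{low} and~\eqref{same}.
\end{proof}

We now nest the maneuvers, so that each of them is followed by a correction of all lower levels. We use the convention $a^{\nu_{q+1}}=0$.

\begin{lemma}\label{lem3}
For $j=1,\dots,q$, there are $C_j\ge1$ and $c_j>0$ with the following property. Let $0<a\le c_j$, $\sigma>0$ and $a^{\nu_{j+1}}\le\sigma\le a^{\nu_j}$. Then there is a program $\Pi_j(a,\sigma)$ with constant $C_j$ and duration $T\le C_j\ln^j(1/\sigma)$, vanishing for $|x|\le c_j\sigma$, whose $\eta$-solutions with $\eta\le c_j$ and $x(0)\in X(a,\sigma)$ satisfy
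$$
\|v\|_1\le C_ja,\qquad |x(T)|\le C_j\sigma.
$$
\end{lemma}
\begin{proof}
By~\eqref{drift}, for each $\Lambda\ge1$ there is a $\Lambda'\ge1$ such that, for small $a$,
\begin{equation}\label{high}
|x_l(t)|\le\Lambda'\sigma\quad\text{for } w_l>\nu_j,\quad\text{as long as }\int_0^t|v|\le\Lambda a.
\end{equation}

For $j=1$, take $g=0$ and $T=\lceil2\ln(a/\sigma)\rceil$. While $\int_0^t|v|\le\Lambda a$, we have $|x|\le C\Lambda a$ and $|z|\le n\Lambda'\sigma$. By~\eqref{yz}, $\frac{d}{dt}|y|\le-|y|+\tilde\omega(|y|+|z|)$, where the integral of $\tilde\omega$ over each interval $[l,l+1]$ is at most $\mu'=\eta+C\Lambda a$. If $\mu'\le1/2$, then
$$
|y(t)|\le Cae^{-t/2}+C\mu'\Lambda'\sigma.
$$
Since $\sigma(T+1)\le Ca$, this gives $\int_0^t|v|\le C'a(1+\mu'\Lambda')$, with $C'\ge1$ independent of $\Lambda$. Take $\Lambda=3C'$, and then $a,\eta$ so small that $\mu'\Lambda'\le1/2$. By continuity, the estimates hold up to time $T$, and the case $j=1$ follows.

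Let $j\ge2$, and assume the assertion for $j-1$. Put
$$
H=3C_{j-1},\qquad \sigma_k=(3/4)^kC_{j-1}a^{\nu_j},\qquad a_k=(\sigma_k/2)^{1/\nu_j}.
$$
The program $\Pi_j(a,\sigma)$ begins with $\Pi_{j-1}(a,a^{\nu_j})$ and continues with \emph{sweeps} numbered $k=0,\dots,k_*-1$. Sweep $k$ has one \emph{step} for each index $i$ of level $j$ and each sign $s$. This step consists of
$$
\mathcal M(i,s,\sigma_k)\quad\text{followed by}\quad\Pi_{j-1}(\vartheta a_k,2\sigma_k),
$$
where the constant $\vartheta\in(0,1)$ is chosen below. As long as each piece starts under its hypotheses, the total input length is at most $C_{j-1}a+C\sum_{k\ge0}a_k\le\Lambda a$, with $\Lambda$ independent of $\vartheta$ and $k_*$. Fix this $\Lambda$ and the corresponding $\Lambda'$ in~\eqref{high}. Let $k_*$ be the least $k\ge0$ with $\sigma_k\le\Lambda'\sigma$.

We check by induction along the program that each piece starts under its hypotheses, and that after $k$ sweeps
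\begin{equation}\label{inv}
|x|\le H\sigma_k,\qquad |x_l|\le\sigma_k\quad\text{for } w_l=\nu_j.
\end{equation}
For $k=0$ this is ensured by the first piece. Consider a step of sweep $k$ that starts with $|x|\le H\sigma_k$ and with level-$j$ coordinates bounded by $5\sigma_k/4$. Choose $c_j$, depending on $\vartheta$, so that $C\mu\le\min\{\vartheta^r,1/(16n)\}$ in Lemma~\ref{lem2}. Then~\eqref{low}, \eqref{same} and~\eqref{high} show that the maneuver ends in $X(\vartheta a_k,2\sigma_k)$. For small $c_j$, we also have $\vartheta a_k\le c_{j-1}$ and
$$
(\vartheta a_k)^{\nu_j}\le2\sigma_k\le(\vartheta a_k)^{\nu_{j-1}}.
$$
So the assertion for $j-1$ applies, and the step ends with $|x|\le2C_{j-1}\sigma_k\le H\sigma_{k+1}$. By~\eqref{drift}, the program $\Pi_{j-1}$ changes each level-$j$ coordinate by at most $C\vartheta\sigma_k$, with $C$ independent of $\vartheta$. We fix $\vartheta$ so that this is at most $\sigma_k/(16n)$.

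Thus, up to an error of $\sigma_k/(8n)$, the step affects the level-$j$ coordinates only by subtracting $s\beta^{w_i}$ from $x_i$. By the last assertion of Lemma~\ref{lem2}, the result $x_i^+$ of this subtraction satisfies
$$
sx_i^+\le\max\{\sigma_k/2,\ sx_i-\sigma_k/2\},\qquad -sx_i^+\le\max\{\sigma_k/2,\ -sx_i\}.
$$
A sweep has at most $2n$ steps, so their errors add up to at most $\sigma_k/4$. The level-$j$ coordinates are therefore bounded by $5\sigma_k/4$ after each step. Since both signs are treated, they are bounded by $3\sigma_k/4$ after the sweep. This proves~\eqref{inv}.

At the end, $|x|\le H\sigma_{k_*}\le H\Lambda'\sigma$. There are $k_*\le C\ln(1/\sigma)$ sweeps, and $\sigma_k\ge\sigma$ in all of them. Hence each piece lasts at most $C\ln^{j-1}(1/\sigma)$ and vanishes for $|x|\le c\sigma$. The remaining assertions follow.
\end{proof}

It remains to combine programs at all scales into one feedback that works from any initial time. Let $K=2r$, take a small $\delta_0>0$, and put
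$$
\delta_{k+1}=\delta_k^K,\qquad \rho_k=\delta_k^{3/2}.
$$
For $k\ge1$, consider the program $\Pi_q\big((4\delta_k)^{1/r},\delta_{k+1}/C_q\big)$. It takes the ball $|x|\le4\delta_k$ into the ball $|x|\le\delta_{k+1}$, and these solutions stay in $|x|\le C_*\delta_{k-1}^2$ for some constant $C_*$. Multiply it by $1-\chi\big(|x|/(16C_*\delta_{k-1}^2)\big)$, which does not affect these solutions, and call the result $G_k$. The programs $G_k$ have a common constant $L$, independent of $\delta_0$. For small $\delta_0$, we have $C_*\delta_k^2\le\rho_k\le\delta_k/4$ and
\begin{equation}\label{supp}
|G_k|\le\rho_{k-1},\qquad G_k(t,x)=0\quad\text{unless}\quad4\rho_{k+1}<|x|<\rho_{k-1}.
\end{equation}
The duration of $G_k$ is at most $T_k=T_0K^{qk}$, where $T_0=\lceil C\ln^q(1/\delta_0)\rceil$. Decreasing $\delta_0$, we may assume that
\begin{equation}\label{times}
4T_{k+2}\le\delta_k^{-1/2}\quad\text{for all } k\ge0.
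\end{equation}

We start $G_k$ at each of the times $(4l+2)T_{k+2}$, $l\in\mathbb Z$, and call the half-open intervals during which it runs \emph{$k$-slots}. Since $K$ is even, the $(k+1)$-slots and $(k+2)$-slots start at multiples of $4T_{k+2}$, and they last at most $T_{k+2}$. Hence slots whose orders differ by $1$ or $2$ have disjoint closures. Let $G(t,x)$ be the sum of all programs running at time $t$. By~\eqref{supp}, its terms have disjoint supports, so $G$ satisfies~\eqref{reg}, with derivatives taken at $x\ne0$.

\begin{lemma}\label{lem4}
There is an $\eta_*>0$ such that, for every sufficiently small $\delta_0$, there are $C,c,\theta>0$ with the following property. Every $\eta_*$-solution for $G$ with $|x(t_0)|\le\delta_4$ satisfies
$$
|x(t)|\le\min\big\{\delta_0,\ C|x(t_0)|^\theta\exp\big(-c(t-t_0)^{1/q}\big)\big\}\quad\text{for all } t\ge t_0.
$$
\end{lemma}
\begin{proof}
We begin with two observations.

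(I) \emph{Let $\rho$ be small, $t_2-t_1\le\rho^{-1/2}$, and $|G|\le\rho$ on $[t_1,t_2)\times\{|x|\le4\rho\}$. If $|x(t_1)|\le\rho$, then $|x|\le4\rho$ on $[t_1,t_2]$.}

Indeed, while $|x|\le4\rho$, equations~\eqref{yz} give $|y|\le\rho+C(\eta_*+\rho)\rho$ and $|z|\le\rho+C\rho^{3/2}$, and hence $|x|<3\rho$. In each application below, the bound on $t_2-t_1$ follows from~\eqref{times}.

(II) \emph{If $|x|\le4\delta_k$ at the start of a $k$-slot, then $|x|\le\rho_{k-1}$ during the slot, and $|x|\le\delta_{k+1}$ at its end.}

During the slot, $G_{k-1}$ and $G_{k+1}$ do not run. By~\eqref{supp}, only $G_k$ acts in the region $\rho_{k+1}\le|x|\le4\rho_{k-1}$. So Lemma~\ref{lem3} applies until the end of the slot or until $|x|\le\rho_{k+1}$. In the latter case, (I) with $\rho=\rho_{k+1}$ gives $|x|\le4\rho_{k+1}\le\delta_{k+1}$ for the rest of the slot.

For $k\ge2$, call a time $t$ \emph{$k$-good} if $|x(t)|\le\delta_k$ and $t$ lies in no slot of order $k$ or $k-1$. From such a time until the next slot of either order, (I) applies with $\rho=\delta_k$, by~\eqref{supp}. Then (II) applies to that slot. Its end is $k$-good if its order is $k-1$, and $(k+1)$-good if its order is $k$. Consequently, each $k$-good time is followed within $5T_{k+2}$ by a $(k+1)$-good time, and $|x|\le\delta_{k-2}$ in between.

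The case $x(t_0)=0$ is trivial, so let $\delta_{k+1}<|x(t_0)|\le\delta_k$ with $k\ge4$. If $t_0$ is not $k$-good, it lies in an $l$-slot with $l\in\{k-1,k\}$. For the rest of this slot, (I) applies with $\rho=\rho_{l-1}$ and gives $|x|\le\delta_{l-1}$. The end of the slot is thus $(l-1)$-good. In all cases, a good time of order at least $k-2$ occurs by $t_0+T_k$. It follows that
$$
|x(t)|\le\delta_{k-4}\le|x(t_0)|^{K^{-5}}\quad\text{for all } t\ge t_0.
$$
Summing the geometrically growing waiting times, we also get $|x(t)|\le\delta_l$ whenever $t-t_0\ge CT_l$, for every $l\ge0$. Since $\ln(1/\delta_l)\ge cT_{l+1}^{1/q}$, this yields $|x(t)|\le C\exp(-c(t-t_0)^{1/q})$. The geometric mean of the two bounds completes the proof.
\end{proof}

We now return to the original coordinates and fix a closed ball $D_0\subset D$ centered at $0$.

\begin{theorem}\label{thm1}
Let \textup{(A)} hold. There exist $\eta,\delta,\theta,c,C>0$ and, for each $\varepsilon>0$, a feedback $h^\varepsilon:\R\times\R^n\to\R^m$ with the following properties.
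\begin{itemize}
\item[i)] $h^\varepsilon(t,0)=0$, $h^\varepsilon$ is of class $C^\infty$ for $x\ne0$, it is a uniform limit of time-periodic maps, and
$$
|h^\varepsilon(t,x)-h^\varepsilon(t',x')|\le C\varepsilon^{-1}|x-x'|+C\varepsilon^{-2}|x|\,|t-t'|.
$$
\item[ii)] Let $\tilde F$ be smooth, with $\|\tilde F-F\|_{C^{2r+2}(D_0)}\le\eta$ and with the same growth vector at $0$ as $F$. Then, for every $t_0\in\R$, every solution of~\eqref{loop}--\eqref{errors} with $h=h^\varepsilon$ and $|x(t_0)|\le\delta$ satisfies
\begin{equation}\label{rate}
|x(t)|\le C|x(t_0)|^\theta\exp\Big(-c\Big(\frac{t-t_0}{\varepsilon}\Big)^{1/q}\Big),\qquad t\ge t_0.
\end{equation}
\end{itemize}
\end{theorem}
\begin{proof}
After a linear change of coordinates, $Y_i(0)=e_i$. Let $\tilde Y_i$ be the same brackets of the columns of $\tilde F$. For small $\eta$, the vectors $\tilde Y_i(0)$ are independent. Since the growth vectors agree, those with $w_i\le s$ form a basis of the space $\Delta^s$ of $\tilde F$. Hence $\tilde F$ satisfies~(N) in the coordinates $\xi$ given by
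\begin{equation}\label{chart}
x=\exp\Big(\sum_i\xi_i\tilde Y_i\Big)(0)=\xi+O\big((\eta+|\xi|)|\xi|\big).
\end{equation}
These charts are defined on a common ball, on which the transformed systems are uniformly bounded in $C^{r+2}$. The construction of $G$ uses only these common bounds and the formal brackets $Y_i$. Thus one map $G$ satisfies Lemma~\ref{lem4} for all the transformed systems.

Choose a smooth $\varphi$ with $\varphi(0)=0$ and $\varphi(t+1)=\varphi(t)+1$, such that $\dot\varphi$ is positive off the integers and vanishes to infinite order at the integers. In the linear coordinates $x=(y,z)$, define
$$
h(t,x)=\dot\varphi(t)\big(-y+G(\varphi(t),x)\big),\qquad h^\varepsilon(t,x)=\frac\eta\varepsilon\,h\Big(\frac{\eta t}\varepsilon,x\Big).
$$
The factor $\dot\varphi$ makes $h$ smooth across the switching times, and the Lipschitz bound follows from~\eqref{reg}. Keeping only $G_1,\dots,G_k$ gives periodic maps, which converge uniformly by~\eqref{supp}. This proves~i).

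For ii), the substitution $t\mapsto\eta t/\varepsilon$ reduces the problem to the feedback $h$ with delays at most $\eta$. While the solution stays near $0$, it satisfies $|\dot x(t)|\le C|x(t-\tau_2(t))|$. If $x(t_0)=0$, then $x\equiv0$. Otherwise, we claim that
$$
|x(t')|\le2|x(t)|\quad\text{whenever}\quad\max\{t_0,t-\eta\}\le t'\le t.
$$
This holds for $t$ close to $t_0$. As long as it holds, $|\dot x|\le2C|x|$, so $x\ne0$ and $|x(t')|\le e^{2C\eta}|x(t)|<2|x(t)|$ for small $\eta$. The claim follows by continuity.

Consequently, $x(t-\tau_2(t))+e(t)=x(t)+O(\eta|x(t)|)$. The Lipschitz bounds for $h$ and~\eqref{chart} give
$$
u(t)+d(t)=h(t,\xi(t))+O\big((\eta+|\xi(t)|)|\xi(t)|\big),
$$
with a constant independent of $\delta_0$. For small $\eta$ and $\delta_0$, the remainder is at most $\eta_*|\xi|$ while $|\xi|\le2\delta_0$. In the time variable $\varphi(t)$, the function $\xi$ is therefore an $\eta_*$-solution for $G$, with $\omega=\eta_*(\varphi^{-1})'$. By Lemma~\ref{lem4}, it never leaves the ball $|\xi|\le\delta_0$ if $\delta$ is small. Since $|\varphi(t)-t|\le1$, the same lemma gives~\eqref{rate}.
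\end{proof}

\noindent\emph{Remark.} If $r=2$, the growth vector is $(m,n)$ and is preserved by all small perturbations, so the condition on it in~ii) holds automatically.

\section{OPTIMALITY OF THE DECAY RATE}\label{lower}
Let the state be measured at the times $t_k=k\varepsilon$, and call $[t_k,t_{k+1}]$ a \emph{round}. A \emph{controller} is any deterministic rule that assigns an integrable input $u$ on $[t_k,t_{k+1}]$ to the measurements $\hat x_0,\dots,\hat x_k$. It may use exact knowledge of $F$, and no continuity or amplitude bound is required. A \emph{scenario} consists of an initial state, an actuator error $d$, and measurements such that
\begin{equation}\label{scen}
\dot x=F(x)(u+d),\qquad |x(0)|\le\delta,\qquad |d(t)|\le\eta|u(t)|,\qquad |\hat x_k-x(t_k)|\le\eta|x(t_k)|.
\end{equation}

We first show that actuator errors can move the endpoint in every direction, whatever the input is. Put $Q=w_1+\dots+w_n$.

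\begin{lemma}\label{lem5}
Let $F$ be smooth and satisfy \textup{(N)}, and let $0<\eta\le1$. There are $\bar\rho,c>0$ such that, for $0<b\le1$, $|x|\le\bar\rho$ and $0<\ell=\|u\|_1\le\bar\rho$, the set $\{\Phi^b_{u+d}(x):\ |d(t)|\le\eta|u(t)|\}$ contains a closed ball of radius $c\ell^{2Q}$.
\end{lemma}
\begin{proof}
By Krener's theorem~\cite{Kre}, applied to the bracket-generating system $\hat F$, there are indices $k_1,\dots,k_n$ such that the map
$$
\hat E(s)=\exp(s_n\hat f_{k_n})\circ\dots\circ\exp(s_1\hat f_{k_1})(0)
$$
has rank $n$ at some point. Its $l$-th component is a homogeneous polynomial of degree $w_l$. Hence $\det\hat E'$ is a nonzero homogeneous polynomial of degree $Q-n$.

Parametrizing by arc length, we may assume that $u=\ell\bar u$ on $[0,1]$ with $|\bar u|=1$. Let $d_s=ns_ie_{k_i}$ on $((i-1)/n,i/n]$. The error $\ell d_s$ is admissible for $|s|\le\eta/n$. Put $E(s)=\Phi^b_{\ell(\bar u+d_s)}(x)$. This map is smooth in $(\ell,s)$, with derivatives bounded uniformly in $\bar u$, $x$ and $b$. In its Chen--Fliess expansion, the coefficient of $\ell^k$ is a polynomial in $s$ of degree at most $k$, whose part of degree $k$ does not depend on $\bar u$. Therefore
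$$
\det E'(s)=W(s)+O(\ell^{Q+1}),\qquad W(s)=\sum_{k=n}^Q\ell^kW_k(s),\qquad \deg W_k\le k-n,
$$
and the part of $W$ of degree $Q-n$ is $\ell^QW^\circ$, where $W^\circ$ does not depend on $\bar u$.

Taking $\bar u=0$, we see that $W^\circ$ is the Taylor term of degree $Q-n$ of the Jacobian determinant of
$$
s\mapsto\exp(s_nf^b_{k_n})\circ\dots\circ\exp(s_1f^b_{k_1})(x).
$$
For $x=0$, the $l$-th component of this map is $\hat E_l(s)+O(|s|^{w_l+1})$, because $F^b$ has the nilpotent approximation $\hat F$. Thus $W^\circ=\det\hat E'$ for $x=0$ and every $b$. The coefficients of $W^\circ$ are Lipschitz in $x$, uniformly in $b$. So, for small $\bar\rho$, some coefficient of $W$ has modulus at least $c\ell^Q$.

All norms on polynomials of degree at most $Q-n$ are equivalent. Hence there is an $s_*$ with $|s_*|\le\eta/(2n)$ and $|W(s_*)|\ge c\ell^Q$. For small $\ell$, we get $|\det E'(s_*)|\ge c\ell^Q$ and $|E'(s_*)^{-1}|\le C\ell^{-Q}$. Since $E''$ is bounded, the inverse function theorem shows that the image of a ball of radius $c\ell^Q$ around $s_*$ contains a ball of radius $c'\ell^{2Q}$.
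\end{proof}

\begin{theorem}\label{thm2}
Let \textup{(A)} hold, and let $\eta,\delta>0$. There exist $C$ and $N_0$ such that, for every $\varepsilon>0$, every controller and every $N\ge N_0$, there is a scenario~\eqref{scen} whose solution either cannot be continued in $D$ up to time $t_N$, or satisfies
$$
|x(t_k)|\ge\exp(-CN^{1/q})\quad\text{for all } k=0,\dots,N.
$$
\end{theorem}
\begin{proof}
Near $0$ we use coordinates satisfying~(N). They are bi-Lipschitz equivalent to the original ones, which is accounted for by decreasing $\eta$ and $\delta$. Outside the chart, the measurements will be exact. We may assume that $\eta\le1$, so that $|u+d|\le2|u|$, and that $\bar\rho\le a_0/2$. Put
$$
M=\frac{4q}\eta,\qquad \kappa=\frac1{16M},\qquad \alpha=1-\frac1{2r},\qquad \Lambda=N^{1/q}.
$$
Fix an index $i_j$ of each level $j$. Throughout, $N$ is large in terms of $F$, $\eta$ and $\delta$.

We construct the measurements one at a time while maintaining a tentative \emph{history}, i.e., an initial state and an actuator error up to the present time. Its trajectory is denoted by $x(\cdot)$. The history may be revised later. Past measurements, and hence past inputs $u$, are never changed. At the end we verify that the final history is consistent with all measurements.

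Call a round \emph{long} if the length of $u$ on it is at least $N^{-2}$. The long rounds divide the remaining time into \emph{epochs}. In each epoch, the length of $u+d$ is at most $2/N$.

\smallskip
\emph{Step 1: reserves.} A \emph{reserve} of level $j$, with birth time $t_*$ and initial radius $\varrho^0$, is a family of histories indexed by $\vartheta\in[-\varrho^0,\varrho^0]$ such that
\begin{equation}\label{reserve}
x(t_*;\vartheta)=x_*+\vartheta e_{i_j}+R(\vartheta).
\end{equation}
If $t_*=0$, these histories differ in the initial state. Otherwise, they differ only in the actuator error on a part of one round, ending at $t_*$. A reserve has a current value $\vartheta$, initially $0$, and a current radius $\varrho$, initially $\varrho^0$. We will ensure that $|R|\le\varrho/100$ throughout its life, which is confined to one epoch.

To \emph{revise} the reserve at time $t_k$ means to change $\vartheta$ by $\pm\varrho/2$, keeping the actuator errors after $t_*$, and then to replace $\varrho$ by $\kappa\varrho$. The sign is that of $x_{i_j}(t_k)$, and is arbitrary if this coordinate vanishes. Clearly, $\vartheta$ stays in its interval. By~\eqref{reserve} and Lemma~\ref{lem1}a), a revision displaces $x(t)$, $t_*\le t\le t_k$, by $\pm(\varrho/2)e_{i_j}$ up to an error of $\varrho/8$, where $\varrho$ is the old radius. Hence the displacement has norm at most $\varrho$, and afterwards
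\begin{equation}\label{after}
|x_{i_j}(t_k)|\ge\varrho/4=4M\kappa\varrho.
\end{equation}

\emph{Step 2: the rules.} At $t=0$, create the reserve $x(0)=\vartheta e_{i_q}$ of level $q$ and radius $e^{-\Lambda}$. In a long round, discard all reserves, freezing their current values. Take $d=0$ until the remaining length of $u$ in that round equals $N^{-2}$. If $|x|\le\bar\rho$ at that moment, use Lemma~\ref{lem5} with $b=1$ on the rest of the round to create a reserve of level $q$ and radius $e^{-\Lambda}\le cN^{-4Q}$, with $R=0$. Otherwise, take $d=0$ and exact measurements until the next long round. In this last case, the state stays outside the ball $|x|\le\bar\rho/2$ during the epoch. In all other epochs, it stays in the ball $|x|\le a_0$.

In an epoch with reserves, the existing ones have levels $q,q-1,\dots,j$ for some $j$, and radii $\varrho_q,\dots,\varrho_j$. The reserve of the lowest level $j$ is called \emph{active}. At each sampling time $t_k$, we do the following in order.
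\begin{itemize}
\item[R1.] If $|x(t_k)|<M\varrho_j$, revise the active reserve.
\item[R2.] Set $\hat x_k=x(t_k)$.
\item[R3.] If $j<q$ and $\kappa\varrho_j<\varrho_{j+1}$, discard the active reserve.
\end{itemize}
In a round that is not long, we take $d=0$, with one exception.
\begin{itemize}
\item[R4.] Suppose that the active reserve has level $j\ge2$, that it has been revised, and that no reserve has been created since its last revision. Put $b=\varrho_j^{1/\nu_j}$. If $u$ has length at least $bN^{-2}$ in this round, use the initial part of length $bN^{-2}$ to create a reserve of level $j-1$ and radius $\varrho_j^\alpha$.
\end{itemize}
All radii are at most $\exp(-\alpha^q\Lambda)$. In particular, $\kappa\varrho_j^\alpha\ge\varrho_j$, and R3 ensures that
\begin{equation}\label{order}
\varrho_q\le\varrho_{q-1}\le\dots\le\varrho_j
\end{equation}
at all stages. Only the most recently created of the existing reserves is ever revised. Thus the history preceding a reserve does not change during its life, and~\eqref{reserve} remains valid.

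\smallskip
\emph{Step 3: rule R4 can be carried out.} Let $t'$ be the time of the last revision of the active reserve, so that $|x(t')|\le(M+1)\varrho_j/\kappa$. The input $v_0$ between $t'$ and the present round has length at most $b/N$. By Lemma~\ref{lem1}b), the point $x'=\Phi_{v_0}(0)$ satisfies $|S_b^{-1}x'|\le C/N$. Apply Lemma~\ref{lem5} at $S_b^{-1}x'$ with $\ell=N^{-2}$, and scale back. The endpoints obtained from $x'$ with admissible errors then contain a segment parallel to $e_{i_{j-1}}$, of half-length
$$
cN^{-4Q}b^{\nu_{j-1}}\ge cN^{-4Q}\varrho_j^{1-1/r}\ge\varrho_j^\alpha.
$$
Choose one admissible error for each point of this segment. The actual trajectory starts at time $t'$ from $x(t')$ rather than from $0$. By Lemma~\ref{lem1}a), this translates the segment by $x(t')$, up to an error of $C(b/N)\varrho_j\le\varrho_j/100$. We obtain~\eqref{reserve}, and the required bound on $R$ follows from~\eqref{order}.

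\smallskip
\emph{Step 4: counting the revisions.} Consider a revision at time $t'$ of a reserve of level $j\ge2$, and let $\varrho_j$ be its new radius. Until R4 applies or the reserve is discarded, the input after $t'$ has length at most $b/N$. By~\eqref{drift}, the coordinate $x_{i_j}$ changes by at most
$$
C(b/N)^{\nu_j}+C(b/N)\varrho_j\le\varrho_j.
$$
By~\eqref{after}, rule R1 is not triggered during this time. So, between two consecutive revisions of this reserve, a reserve of level $j-1$ is created and then discarded by R3. The number of revisions of the latter is at least
$$
\frac{(1-\alpha)\ln(1/\varrho_j)}{\ln(1/\kappa)}-1\ge c\Lambda+1.
$$
There is at most one revision per sampling time. By induction on $j$, consecutive revisions of a reserve of level $j$ are at least $(c\Lambda)^{j-1}$ rounds apart. A reserve of level $q$ is therefore revised at most $1+N/(c\Lambda)^{q-1}\le C\Lambda$ times, and always
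\begin{equation}\label{top}
\varrho_q\ge e^{-\Lambda}\kappa^{C\Lambda}.
\end{equation}

\emph{Step 5: consistency.} Let $t_k$ belong to an epoch with reserves. By R1, \eqref{after} and~\eqref{order}, every reserve existing when $\hat x_k$ is issued has radius at most $|\hat x_k|/M$. Only later revisions of these reserves can change $x(t_k)$. There are at most $q$ of them, and each displaces $x(t_k)$ by at most $(1+\kappa+\kappa^2+\dots)|\hat x_k|/M$ in total. Hence the final history satisfies
$$
|x(t_k)-\hat x_k|\le\frac{2q}M|\hat x_k|=\frac\eta2|\hat x_k|.
$$
This gives both $|x(t_k)-\hat x_k|\le\eta|x(t_k)|$ and $|x(t_k)|\ge|\hat x_k|/2$. In the epochs without reserves, the measurements remain exact. So we have constructed a scenario, and the same is true if the construction stops early because the solution cannot be continued. The bound in the theorem follows from $|\hat x_k|\ge M\varrho_q$ and~\eqref{top}.
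\end{proof}

The law $u(t)=h^\varepsilon(t,\hat x_k)$ is a controller in the above sense, and its scenarios satisfy~\eqref{loop}--\eqref{errors}. The two theorems therefore match.

\begin{corollary}
Let \textup{(A)} hold, and let $\eta,\delta>0$ be sufficiently small. Denote by $\mathcal E_N$ the infimum over all controllers of the supremum of $|x(t_N)|$ over all scenarios~\eqref{scen}, where a solution that cannot be continued counts as $+\infty$. Then, for all large $N$,
$$
\exp(-CN^{1/q})\le\mathcal E_N\le\exp(-cN^{1/q}).
$$
\end{corollary}

The feedback of Theorem~\ref{thm1} is almost periodic. The next result shows that it cannot be made periodic while remaining Lipschitz, even in the absence of sampling and actuator errors.

\begin{theorem}\label{thm3}
Let \textup{(A)} hold. Let $h$ be continuous, $T$-periodic in $t$, and Lipschitz in $x$ near $0$ uniformly in $t$, with $h(t,0)=0$. Suppose that $0$ is asymptotically stable for $\dot x=F(x)h(t,x)$. Then, for all $\eta,\delta>0$, there is a $c>0$ such that, for every sufficiently large $t_1$, some solution of
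$$
\dot x=F(x)h(t,x+e(t)),\qquad |e(t)|\le\eta|x(t)|,\qquad |x(0)|\le\delta,
$$
satisfies $|x(t_1)|\ge c/t_1$.
\end{theorem}
\begin{proof}
Use linear coordinates with $f_k(0)=e_k$, and let $\Theta$ be the period map of the unperturbed closed loop. By Gr\"onwall's inequality, a solution starting on a small sphere $|x|=\rho$ has norm between $c\rho$ and $C\rho$ during one period. Hence the last $n-m$ components of $x-\Theta(x)$ are $O(\rho^2)$.

An asymptotically stable fixed point of a continuous map in $\R^n$ has fixed-point index~$1$~\cite[\S39]{KZ}. So $x-\Theta(x)$ has degree $1$ on each small sphere, and it takes the direction $e_n$ at some point $x_\rho$ with $|x_\rho|=\rho$. Thus $|\Theta(x_\rho)-x_\rho|\le C\rho^2$.

Let $\hat x(t)$ be the $T$-periodic extension of the unperturbed solution on $[0,T)$ that starts at $x_\rho$. Let $x(t)$ be the solution of~\eqref{sys} with $x(0)=x_\rho$ and $u(t)=h(t,\hat x(t))$. The input has length $O(\rho)$ per period, and Lemma~\ref{lem1}a) holds in any smooth coordinates. Therefore
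$$
|x((k+1)T)-x_\rho|\le(1+C\rho)|x(kT)-x_\rho|+C\rho^2.
$$
It follows that $|x(t)-\hat x(t)|\le Ct\rho^2$ for $t\le1/\rho$. For a sufficiently small $c'>0$ and all $t\le c'/\rho$, we get $|x(t)|\ge c\rho/2$ and $|\hat x(t)-x(t)|\le\eta|x(t)|$. It remains to take $e=\hat x-x$ and $\rho=c'/t_1$.
\end{proof}

\section{CASE STUDY}\label{case}
The Brockett integrator
$$
\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=\tfrac12(x_1u_2-x_2u_1)
$$
satisfies~(N) with weights $(1,1,2)$. The path $\gamma$ is a unit square with a vertex at $p$, traversed clockwise for $s=1$ and counterclockwise for $s=-1$. The loop $\beta\gamma$ changes $x_3$ by exactly $-s\beta^2$. A sweep consists of two maneuvers, each followed by a pause in which $u=-(x_1,x_2)$. It lasts $O(\ln(1/\sigma))$ and replaces $\sigma$ by $3\sigma/4$. Thus $k$ sweeps take a time of order $k^2$, in agreement with the optimal rate $\exp(-c\sqrt t)$.

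The same rate is optimal for every system with $r=2$. This includes the unicycle and the ten-dimensional integrator of~\cite{ZG}, whose growth vector is $(4,10)$. By Theorem~\ref{thm2}, the exponential decay observed in~\cite{ZG} cannot be guaranteed in the scenarios~\eqref{scen}, however small $\varepsilon$ and $\eta$ are.

The chained system
$$
\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_l=x_{l-1}u_1,\quad l=3,\dots,n,
$$
has the growth vector $(2,3,\dots,n)$, so its optimal rate is $\exp(-ct^{1/(n-1)})$. The kinematic car, which corresponds to $n=4$, has the rate $\exp(-ct^{1/3})$.

Finally, for $r\ge2$ consider
$$
\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=x_1^{r-1}u_2.
$$
Its degree of nonholonomy at $0$ is $r$, but its growth vector is $(2,\dots,2,3)$, so $q=2$. With $\tilde F=F$, the optimal rate is $\exp(-c\sqrt t)$ for every $r$. The exponent is thus determined by the number of levels, and not by the length of the longest bracket.

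\section{CONCLUSIONS AND FUTURE WORK}\label{concl}
Under hypothesis~(A), Theorems~\ref{thm1} and~\ref{thm2} identify $\exp(-ct^{1/q})$ as the optimal local decay rate in the presence of sampling and small relative sensor and actuator errors. One memoryless Lipschitz feedback attains it for classical, sampled and delayed solutions alike. Memory, discontinuities and high gain cannot improve the exponent, while a periodic Lipschitz feedback can guarantee at best $1/t$.

These are worst-case statements, and the lower bounds use time-varying errors measured against the full norms of the state and the input. They do not cover random noise, or constant model errors alone, for which exponential stabilization is possible~\cite{BR,MS99}. We have not optimized the margin $\eta$, the radius $\delta$ or the transient exponent $\theta$, and the values produced by the proofs are small. It remains open to find the dependence of the optimal constant $c$ on $\eta$, and the optimal rate when model errors may change the growth vector.

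\end{document}
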